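\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{{\bf Z}}
\newcommand{\R}{{\bf R}}
\newcommand{\Fair}{\mathrm{Fair}}

\title{Which Fair Integral Flows Can Be Computed\\ in Strongly Polynomial Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An order on non-negative integer vectors is a fairness order if it is
symmetric, ignores common components, and never objects to moving a unit from
a larger component to a smaller one. Decreasing minimality, the sum of any
convex function of the components, and the Nash product are examples. We
determine exactly the fairness orders for which a cheapest optimal integral
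submodular flow can be computed in strongly polynomial time. Apart from the
piecewise linear ones, they are the orders whose optima on $n$ edges stay
within distance $O(n\log n)$ of the optima of one of nine standard orders:
dec-min, inc-max and square-sum, each used alone or after minimizing or
maximizing the total. For every other fairness order, the number of steps is
unbounded even on one fixed digraph with five edges. This lower bound uses no
complexity assumption.
\end{abstract}

\section{Introduction}

An integer vector can be called fair for many reasons. Its largest components
may be lexicographically as small as possible (it is {\bf dec-min}), or its
smallest components may be lexicographically as large as possible (it is
{\bf inc-max}). It may also optimize the square-sum, the sum of cubes, the
entropy, or the product of the components. On the integral elements of a
base-polyhedron all these criteria select the same vectors \cite{FM-M}. They
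no longer agree for network flows, or for the more general submodular flows,
which we call {\bf base-flows} as in \cite{FM}.

Frank and Murota \cite{FM} gave a strongly polynomial algorithm for a cheapest
dec-min integral base-flow. They noted in their Remark~1.3 that this problem
amounts to minimizing $\sum_e\varphi(x(e))$ for a rapidly growing convex
$\varphi$, although this formulation does not itself yield such an algorithm.
This raises the question of what is special about that $\varphi$, and which
other notions of fairness can be handled equally well.

Earlier results on convex costs do not answer the question. Convex-cost
network flows can be found in weakly polynomial time \cite{HS}. For separable
convex quadratic costs, V\'egh \cite{Vegh} gave a strongly polynomial
algorithm, and Cui, Li and Miao \cite{CLM} extended his result to continuous
problems with an explicitly given matrix of small integers. Hochbaum
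\cite{Hochbaum}, using a theorem of Renegar \cite{Renegar}, ruled out strongly
polynomial algorithms for the class of convex polynomial costs of degree at
least three. Her instances consist of parallel edges with different cost
functions. They become easy when all edges have the same function, as fairness
demands.

In this work we give a complete answer. We start from three standard axioms of
social choice \cite{Moulin}, so that lexicographic criteria and convex
functions are treated together.

\subsection{Main results}

By an {\bf order} we mean a total preorder $\preceq$ on $\Z_+^m$ for every
$m\ge1$, where smaller means better. Consider the following axioms.
\begin{itemize}
\item[(F1)] Every vector is equivalent to its permutations.
\item[(F2)] $x\preceq y$ if and only if $(x,j)\preceq(y,j)$, for each $j\in\Z_+$.
\item[(F3)] $(i+1,j)\preceq(i,j+1)$ whenever $i<j$.
\end{itemize}
An order is {\bf separable} if it satisfies (F1) and (F2). It is a
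{\bf fairness order} if it also satisfies (F3), and it is {\bf strict} if (F3)
always holds strictly.

As recalled in Section~\ref{basic}, the separable orders are those that
compare $\sum_i\varphi(x_i)$, where $\varphi$ takes values in a totally
ordered abelian group $G$. Put
\[
\psi(j):=\varphi(j+1)-\varphi(j),\qquad \gamma(i,j):=\psi(j)-\psi(i).
\]
Thus $\gamma(i,j)$ is the gain from the transfer in (F3), and (F3) says that
$\psi$ is non-decreasing. A fairness order is {\bf degenerate} if $\psi$ is
eventually constant, that is, if $\varphi$ has finitely many linear pieces.

We use three growth conditions. Each asks for positive integers $C$ and $j_0$
such that, for all integers $i,j\ge j_0$ and $s\ge0$,
\begin{align*}
\text{(Dec)}\qquad &\gamma(j+C,j+2C)\ \ge\ 2\gamma(j,j+C),\\
\text{(Inc)}\qquad &2\gamma(j+C,j+2C)\ \le\ \gamma(j,j+C),\\
\text{(Sq)}\qquad &\gamma(i,i+s)\ \le\ \gamma(j,j+s+C).
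\end{align*}
Under (Dec), the gain of a transfer grows at least exponentially with the
level at which it is made. Under (Inc), it decays at least exponentially.
Under (Sq), it is nearly independent of the level.

A {\bf standard order} first compares $\sigma\sum_ix_i$, for a fixed
$\sigma\in\{-1,0,1\}$, and breaks ties by the dec-min order, the inc-max
order, or the square-sum. There are nine standard orders.

For a fixed order, the problem $\Fair(\preceq)$ is as follows. We are given a
non-empty integral base-flow polyhedron $Q=Q(f,g;B)$ in a digraph $D=(V,A)$, a
set $F\subseteq A$ of $n\ge1$ edges on which $0\le f\le g<+\infty$, and a
rational linear cost that is bounded below on $Q$. An integral element of $Q$
is {\bf $\preceq$-minimal} if its restriction to $F$ is minimal among those of
all integral elements. The task is to find a cheapest $\preceq$-minimal
element.

Our algorithms are deterministic. They use rational constants, the four
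arithmetic operations, comparisons, and rounding down. (Rounding is already
needed to split an integer over two parallel edges.) They may query an oracle
that compares two vectors under $\preceq$. An algorithm is {\bf strongly
polynomial} if its number of steps is polynomial in $|V|+|A|$ and its numbers
have polynomial size. All constants may depend on the order.

Let $D_5$ be the digraph with edges $u_1v_1,u_2v_2,u_1v_2,u_2v_1$ and a second
copy of $u_1v_1$.

\begin{theorem}\label{MAIN}
For a non-degenerate fairness order $\preceq$, the following are equivalent.
\begin{itemize}
\item[\rm(A)] $\Fair(\preceq)$ has a strongly polynomial algorithm.
\item[\rm(B)] For ordinary flows with given supplies and demands in $D_5$, the
problem can be solved in a bounded number of steps, where a step may also be
an arbitrary yes/no question about the input.
\item[\rm(C)] The order satisfies {\rm(Dec)}, {\rm(Inc)} or {\rm(Sq)}.
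\item[\rm(D)] There is a standard order $\preceq_0$ such that, in every
instance, every $\preceq$-minimal element $y$ and every $\preceq_0$-minimal
element $z$ satisfy $|y(e)-z(e)|=O(n\log 2n)$ for all $e\in F$.
\end{itemize}
For strict orders, this remains true if the linear cost is omitted from the
problem.
\end{theorem}

The instances in (B) are transportation problems. Hence the same
classification holds for network flows and for intersections of two
base-polyhedra. The proof is developed in
Sections~\ref{proximity}--\ref{necessity}. In Section~\ref{remaining} we treat
the remaining separable orders and obtain the following.

\begin{theorem}\label{ALL}
For a separable order, $\Fair(\preceq)$ has a strongly polynomial algorithm if
and only if the order satisfies {\rm(F3)} and one of {\rm(Dec)}, {\rm(Inc)},
{\rm(Sq)}.
\end{theorem}

\begin{corollary}\label{real}
Let $\varphi:\Z_+\to\R$ be any function. A cheapest integral base-flow
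minimizing $\sum_{e\in F}\varphi(x(e))$ can be computed in strongly polynomial
time if and only if $\psi$ is non-decreasing and either {\rm(Dec)} holds, or
{\rm(Inc)} holds, or $\psi(j)=\kappa j+O(1)$ for some $\kappa>0$.
\end{corollary}

For example, $\sum\lambda^{x(e)}$ has a strongly polynomial algorithm for
every fixed $\lambda>0$. The sum $\sum x(e)^q$, with real $q>1$, has one only
for $q=2$. There is none for the entropy, for $\varphi(j)=j^2+j\log j$, or (by
Theorem~\ref{MAIN}) for the Nash product.

\begin{remark}\rm
Classical results single out power means \cite[Theorem~84]{HLP}, or
lexicographic and utilitarian rules \cite{DG}, by assuming invariance under
changes of scale. We assume no invariance. An asymptotic scale invariance is
instead derived from the existence of an algorithm. Axiom (F2) does restrict
the scope: it excludes the Gini index and the difference between the largest
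and the smallest component. $\bullet$
\end{remark}

\subsection{Basic notions and notation}\label{basic}

Given a separable order, write $[x]=\sum_i[x_i]$ in the free abelian group on
the symbols $[0],[1],\dots$. For vectors of equal length, declare
$[x]-[y]\le0$ if $x\preceq y$. By (F1) and (F2), this is well defined and
compatible with addition. Factoring out the differences of equivalent vectors
gives a totally ordered group $G$, and we put $\varphi(j):=[j]-[0]$.

The sign of $\sum\psi(a_i)-\sum\psi(b_j)$ is found by comparing the vectors
$(a+{\bf1},b)$ and $(a,b+{\bf1})$. We also need the following fact.
\begin{itemize}
\item[(R)] Given finitely many integer combinations of finitely many elements
of $G$, these elements can be replaced by rationals without changing the sign
of any of the combinations.
\end{itemize}
Indeed, otherwise Motzkin's transposition theorem would combine the sign
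conditions, with integer multipliers, into the inequality $0>0$ in $G$.

Let $D=(V,A)$ be a loopless digraph. For $Z\subseteq V$, let $\varrho_x(Z)$
and $\delta_x(Z)$ be the sums of $x$ over the edges entering and leaving $Z$.
Let $p$ be a supermodular function on the subsets of $V$ with
$p(\emptyset)=p(V)=0$, and let $B$ be its base-polyhedron. Then
\[
Q(f,g;B):=\{x\in\R^A:\ f\le x\le g,\ \
\varrho_x(Z)-\delta_x(Z)\ge p(Z)\text{ for all }Z\subseteq V\}.
\]
The function $p$ is given by a value oracle. If it takes the value $-\infty$,
we are also given the usual digraph representation of the sets on which it is
finite. We use the following known facts.
\begin{itemize}
\item[(P1)] If $f,g,p$ are integer-valued, then $Q$ is integral \cite{EG}.
\item[(P2)] Base-flow polyhedra are closed under negation, intersection with a
box, taking faces, and projection to an edge set $F$. The projection is
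defined by $p-\varrho_g+\delta_f$, where only the edges in $A-F$ are counted
\cite{Frank}.
\item[(P3)] For rational data, a linear function can be minimized over $Q$ in
strongly polynomial time \cite{FT,FRZ}. The dual solution describes the
optimal face by tight bounds and a chain of tight sets. A face of this face is
described by a refinement of the chain.
\item[(P4)] If $f$ and $g$ are finite on $F$, an integral element of $Q$ that
is dec-min on $F$ can be found in strongly polynomial time \cite{FM}.
\end{itemize}
By introducing parallel edges, (P3) also covers separable convex piecewise
linear costs with polynomially many pieces.

\section{Proximity of convex-cost base-flows}\label{proximity}

In this section $Q$ is a bounded base-flow polyhedron with real data, and
$n=|A|$. We prove a proximity result in the spirit of \cite{HS,MT}, in a form
that allows us to change the cost function.

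A {\bf step} at $y\in Q$ is a vector $u\in\{0,\pm1\}^A$ such that
$y+\varepsilon u\in Q$ for some $\varepsilon>0$. It is a {\bf full step} if
$y+u\in Q$. We say that $u$ {\bf conforms} to $v$ if $u(e)v(e)>0$ whenever
$u(e)\ne0$.

\begin{lemma}\label{steps}
For $x,y\in Q$, the vector $x-y$ is a non-negative combination of steps at $y$
that conform to it. If $y$ and the data are integral, full steps suffice.
\end{lemma}

\begin{proof}
In the integral case, intersect $Q$ with the box whose opposite corners are
$y$ and $y+\operatorname{sign}(x-y)$. The intersection contains
$y+\varepsilon(x-y)$ for small $\varepsilon>0$, and it is integral by (P1).

In general, apply this argument at the origin of the tangent cone of $Q$ at
$y$. The sets tight at $y$ are closed under union and intersection, so this
cone is a base-flow polyhedron with data in $\{0,\pm\infty\}$.
\end{proof}

Let $\Phi(x)=\sum_e\varphi_e(x(e))$ with convex $\varphi_e:\R\to\R$. The
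directional derivative $\Phi'(y;\cdot)$ is linear on each orthant. Hence $y$
minimizes $\Phi$ over $Q$ if and only if $\Phi'(y;u)\ge0$ for every step $u$.
In the integral case it suffices to check the full steps.

\begin{lemma}\label{shift}
Suppose that $y$ minimizes the linear function $wx$ over $Q$, and that each
$w(e)$ is a subgradient of $\varphi_e$ at $y(e)+\eta(e)$. Then $\Phi$ has a
minimizer $x$ over $Q$ with $\|x-y\|_\infty\le\|\eta\|_1$.
\end{lemma}

\begin{proof}
Approximate each $\varphi_e$ by the maximum of finitely many supporting lines,
including the one with slope $w(e)$. By compactness, it suffices to treat
piecewise linear functions.

The point $y$ minimizes $\sum_e\varphi_e(x(e)+\eta(e))$. We remove the shifts
one at a time. It therefore suffices to consider a minimizer $y$ of a function
in which only one edge $e_0$ is shifted, by an amount $\eta_0$. Put
\[
\Phi_1(x):=\sum_{e\ne e_0}\varphi_e(x(e)),\qquad
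\mu(t):=\min\{\Phi_1(x):x\in Q,\ x(e_0)=t\}.
\]
The function $\mu$ is convex and continuous on a closed interval, and
$t_0:=y(e_0)$ minimizes $\mu(t)+\varphi_{e_0}(t+\eta_0)$. So, for some
$\theta$, the point $t_0$ minimizes $\mu(t)+\theta t$ and the point
$t_0+\eta_0$ minimizes $\varphi_{e_0}(t)-\theta t$. The sum
$\mu+\varphi_{e_0}$ therefore has a minimizer $t_1$ between these two points.
We treat $t_1\ge t_0$, the other case being symmetric.

Let $s\in[t_0,t_1]$ be largest such that $\mu(s)$ is attained at a point $z$
with $\|z-y\|_\infty\le s-t_0$. If $s=t_1$, we are done.

Otherwise, choose a step $u$ at $z$ with $u(e_0)=1$ for which $\Phi_1'(z;u)$
is smallest. Steps at $z$ that vanish on $e_0$ have non-negative derivative.
Thus Lemma~\ref{steps} gives
\[
\Phi_1(x)\ge\Phi_1(z)+(x(e_0)-s)\,\Phi_1'(z;u)
\qquad(x\in Q,\ x(e_0)>s).
\]
For small $\varepsilon>0$, the point $z+\varepsilon u$ satisfies this with
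equality, so it attains $\mu(s+\varepsilon)$. This contradicts the choice of
$s$.
\end{proof}

Write $\varphi_e^+$ and $\varphi_e^-$ for the right and left derivatives.

\begin{corollary}\label{local}
Let $y\in Q$ and the data be integral, and let $K\ge0$. Suppose that every
full step $u$ at $y$ satisfies
\[
\sum_{u(e)=1}\varphi_e^+(y(e)+K)\ \ge\sum_{u(e)=-1}\varphi_e^-(y(e)-K).
\]
Then $\Phi$ has a minimizer $x$ over $Q$ with $\|x-y\|_\infty\le nK$.
\end{corollary}

\begin{proof}
Consider the separable convex function with slope $\varphi_e^-(y(e)-K)$ to the
left of $y(e)$ and slope $\varphi_e^+(y(e)+K)$ to the right. By assumption,
$y$ minimizes it. Hence it has a subgradient $w$ at $y$ such that $y$
minimizes $wx$. Each $w(e)$ is a subgradient of $\varphi_e$ at a point within
distance $K$ of $y(e)$, and Lemma~\ref{shift} applies.
\end{proof}

\section{Comparison with the standard orders}\label{comparison}

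Here we prove (C)$\Rightarrow$(D). For a standard order, $\psi_0$ denotes the
function corresponding to $\psi$.

\begin{lemma}\label{signs}
Let $\preceq$ be a non-degenerate fairness order satisfying {\rm(C)}. There is
a standard order, independent of $n$, and an integer $K=O(\log2n)$ with the
following property. If $a_1,\dots,a_k\ge0$ and $b_1,\dots,b_l\ge K$ are
integers, $k+l\le n$, and
\begin{equation}\label{premise}
\sum_i\psi(a_i)\ge\sum_j\psi(b_j),
\end{equation}
then $\sum_i\psi_0(a_i+K)\ge\sum_j\psi_0(b_j-K)$.
\end{lemma}

\begin{proof}
We may assume $k+l\ge1$. The conclusion holds if $\sigma(k-l)>0$. If
$\sigma(k-l)=0$, the definitions of the three tie-breaking rules show that it
suffices to verify, respectively,
\begin{equation}\label{rules}
\begin{array}{ll}
\text{dec-min:}& b_j<\max_i a_i+K\text{ for all }j
  \quad(\text{with }\max\emptyset:=0),\\
\text{inc-max:}& k=0,\text{ or }b_j<\min_i a_i+K\text{ for some }j,\\
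\text{square-sum:}&\sum_j(b_j-K+1)\le\sum_i(a_i+K).
\end{array}
\end{equation}
Let $\nu$ be the smallest integer with $2^\nu>5n$. We shall choose a constant
$j_1\ge0$ and take
\[
K:=j_0+j_1+2\nu C+1 .
\]

\medskip\noindent{\bf Conditions (Dec) and (Sq).}
By non-degeneracy, we can increase $j_0$ so that $\psi(j_0+1)>\psi(j_0)$. Put
$T(s):=\gamma(j_0,j_0+s)$, so that $T(1)>0$.

Under (Dec), each block $T((i+1)C)-T(iC)$ is at least the sum of the earlier
blocks. Hence
\begin{equation}\label{doubling}
T(s+2C)\ge2T(s).
\end{equation}
Under (Sq), we have
\begin{equation}\label{additive}
T(s)+T(t)\le T(s+t+C),\qquad T(s+t)\le T(s)+T(t+C).
\end{equation}
In either case, every finite sum of values of $T$ is bounded by a value of
$T$. Moreover, \eqref{premise} gives
\[
\sum_jT(b_j-j_0)\le\sum_iT(a_i)+(k-l)\psi(j_0).
\]

If $|\psi(j_0)|$ exceeds all values of $T$, let $\sigma$ be the sign of
$\psi(j_0)$ and let $j_1:=0$. The last inequality forces $\sigma(k-l)\ge0$, so
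only the case $k=l$ remains. Otherwise, let $\sigma:=0$ and choose $j_1$ with
$|\psi(j_0)|\le T(j_1)$. In both situations we are left with
\begin{equation}\label{reduced}
\sum_jT(b_j-j_0)\le\sum_iT(a_i)+(k+l)T(j_1).
\end{equation}

Under (Dec), put $m:=\max_i a_i+j_1+1$. By \eqref{doubling}, the right-hand
side of \eqref{reduced} is at most $2nT(m)<T(m+2\nu C)$. So $b_j-j_0<m+2\nu C$
for all $j$, which is the dec-min condition in \eqref{rules}.

Under (Sq), put $m:=\sum_i(a_i+C)+(k+l)(j_1+C)$. By \eqref{additive} and
\eqref{reduced},
\[
T\Big(\sum_j(b_j-j_0-C)\Big)\le T(m)<T(m+C+1).
\]
Thus $\sum_j(b_j-j_0-C)\le m+C$. As $K\ge j_0+j_1+3C+1$, the square-sum
condition in \eqref{rules} follows.

\medskip\noindent{\bf Condition (Inc).}
Put $\beta(j):=\gamma(j,j+C)$. Summing consecutive blocks gives
\begin{equation}\label{tail}
\psi(s)\le\psi(j)+2\beta(j)\qquad(s\ge0,\ j\ge j_0).
\end{equation}
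In particular, $\beta(j)>0$ for $j\ge j_0$, by non-degeneracy.

Suppose first that $|\psi(j_1)|\ge3\beta(j_1)$ for some $j_1\ge j_0$. Let
$\sigma$ be the sign of $\psi(j_1)$, and put $t:=j_1+\nu C$. Then
$\sigma\psi(t)\ge\beta(j_1)>2n\beta(t)$. On the other hand, \eqref{premise}
and \eqref{tail} give $(l-k)\psi(t)\le2n\beta(t)$. Hence $\sigma(k-l)\ge0$,
and only the case $k=l$ remains.

If there is no such $j_1$, let $\sigma:=0$ and $j_1:=0$. In both situations we
now have
\[
(k-l)\psi(t)\le3n\beta(t)\qquad(t\ge j_0).
\]

Assume $k\ge1$, and put $s:=\min_i a_i+j_0$ and $t:=s+\nu C$. If no $b_j$ is
smaller than $t$, then \eqref{premise} and \eqref{tail} give
$l\psi(t)\le\psi(s)+(k-1)(\psi(t)+2\beta(t))$. Therefore
\[
\gamma(s,t)\le5n\beta(t)<\beta(s)\le\gamma(s,t),
\]
a contradiction. This proves the inc-max condition in \eqref{rules}.
\end{proof}

\begin{proof}[Proof of {\rm(C)$\Rightarrow$(D)}]
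By projecting, we may assume $F=A$. Take $\preceq_0$ and $K$ from
Lemma~\ref{signs}. By (R), we may regard $\psi_0$ as real-valued on
$\{0,\dots,\max g+K\}$. In doing so we preserve all comparisons between
integral elements of $Q$, and the signs of all signed sums of at most $n+1$
values. Extend $\psi_0$ upwards by its last value, and to the negative
integers by a sufficiently negative constant. Let $\varphi_0$ have slope
$\psi_0(j)$ on $[j,j+1]$, and let $\Phi_0(x):=\sum_e\varphi_0(x(e))$.

Let $y$ be $\preceq$-minimal. Every full step $u$ at $y$ satisfies
\[
\sum_{u(e)=1}\psi(y(e))\ge\sum_{u(e)=-1}\psi(y(e)-1).
\]
If all arguments on the right are at least $K$, Lemma~\ref{signs} gives the
inequality of Corollary~\ref{local} for $\Phi_0$. Otherwise that inequality
holds by the choice of the negative constant. Hence $\Phi_0$ has a minimizer
$x$ with $\|x-y\|_\infty\le nK$.

The function $\Phi_0$ is linear on integral unit cubes. By (P1), every
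$\preceq_0$-minimal element $z$ therefore minimizes $\Phi_0$ over all of $Q$.
Then $\varphi_0$ is linear between $x(e)$ and $z(e)$ for each $e$. Standard
orders are strict, so $\|x-z\|_\infty\le1$. Thus $\|y-z\|_\infty\le nK+1$.
\end{proof}

\section{Algorithm for a cheapest minimal base-flow}\label{algorithm}

To prove (D)$\Rightarrow$(A), we first locate an optimum of the standard order
and then solve the problem in a narrow box around it.

\subsection{Locating the square-sum minimizers}

The algorithms of \cite{Vegh,CLM} need an explicit linear system, so we supply
a subroutine for base-flows. It reduces the dimension by Diophantine
approximation, an idea from \cite{FT,GLS}.

We use the following result of \cite{LLL}. For a rational vector
$\tilde v\in\R^n$ and a rational $0<\varepsilon<1$, one can find in polynomial
time a vector $w\in\Z^n$ and an integer $1\le m\le2^{n^2}\varepsilon^{-n}$
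with $\|m\tilde v-w\|_\infty\le\varepsilon$.

\begin{lemma}\label{minnorm}
The point $x^*$ of minimum Euclidean norm in a bounded integral base-flow
polyhedron $Q\subseteq\R^n$ can be computed in strongly polynomial time.
\end{lemma}

\begin{proof}
We maintain a face $Q'$ containing $x^*$, starting with $Q$. Compute its
affine hull by $O(n^2)$ calls of (P3), optimizing in directions orthogonal to
the hull of the points found so far. Let $t$ be the orthogonal projection of
the origin onto the affine hull. Then $x^*$ is the point of $Q'$ nearest to
$t$, and $v:=x^*-t$ is parallel to $Q'$.

By (P3), find $y\in Q'$ minimizing $\Gamma:=\|y-t\|_1$. If $\Gamma=0$, then
$x^*=t$. Otherwise,
\[
\Gamma/\sqrt n\le\|v\|_2\le\Gamma,\qquad \|y-x^*\|_\infty\le\Gamma .
\]

Any bound $\|y-x^*\|_\infty\le\rho$ can be halved by one call of (P3).
Intersect $Q'$ with the box of radius $\rho$ around $y$, and interpolate each
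$x(e)^2$ on $4n$ equal pieces. By Lemma~\ref{shift}, applied to this
intersection with $|\eta(e)|\le\rho/(2n)$, a minimizer of the interpolation is
within distance $\rho/2$ of $x^*$.

Put $\varepsilon:=1/(4n)$ and $M:=2^{n^2}\varepsilon^{-n}$. After $O(n^2)$
halvings and a rounding, we have a vector $\tilde v$, of size polynomial in
$n$, with $\|\tilde v-v/\Gamma\|_\infty\le\varepsilon/M$. Diophantine
approximation now gives $w\in\Z^n$ and $1\le m\le M$ with
\[
\|mv/\Gamma-w\|_\infty\le 1/(2n).
\]

Every step $u$ at $x^*$ in $Q'$ has $vu\ge0$. Hence $wu\ge-1/2$, and so
$wu\ge0$ by integrality. By Lemma~\ref{steps}, $x^*$ minimizes $wx$ over $Q'$.
Also $\|mv/\Gamma-w\|_2<\|mv/\Gamma\|_2$, so $wv>0$ and $wx$ is not constant
on $Q'$. We replace $Q'$ by its $w$-minimal face, which has smaller dimension.
There are thus at most $n+1$ rounds.

Each $Q'$ is a face of the original polytope, so $t$ and $\Gamma$ have
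polynomial size. Within a round, by (P1), each halving need only multiply the
common denominator by $2n$. Hence all numbers have polynomial size.
\end{proof}

The number $2x^*(e)$ is a subgradient of the piecewise linear interpolation of
$j^2$ at an integer nearest to $x^*(e)$. By Lemma~\ref{shift}, the
interpolated square-sum has a minimizer within distance $n/2$ of $x^*$. As at
the end of Section~\ref{comparison}, every integral square-sum minimizer $z$
then satisfies
\begin{equation}\label{nearnorm}
\|z-x^*\|_\infty\le n/2+1 .
\end{equation}

\subsection{Solving the problem in a narrow box}

\begin{lemma}\label{narrow}
For any fairness order, the instances of $\Fair(\preceq)$ with $g-f\le W$ on
$F$ can be solved in a number of steps polynomial in $|V|+|A|+W$, with numbers
of polynomial size.
\end{lemma}

\begin{proof}
Replace each $e\in F$ by an edge of fixed value $f(e)$ and by parallel edges
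with bounds $0,1$ and weights $\psi(f(e)),\dots,\psi(g(e)-1)$. Since $\psi$ is
non-decreasing, summing over parallel edges maps the integral base-flows of
minimum weight onto the $\preceq$-minimal elements. We shall find rational
weights with the same minimizers. Two calls of (P3), one for these weights and
one for the cost, then finish the proof.

Project to the unit edges. The resulting $0/1$ base-flows are the common bases
of two matroids, by the following standard encoding. From each edge $e$,
select its head-end if $x(e)=1$ and its tail-end otherwise. Selecting one end
of each edge is a partition matroid condition. The number of ends selected at
a node is its net in-flow plus its out-degree. Requiring these numbers to lie
in the translated base-polyhedron defines the second matroid, whose
independence oracle reduces to submodular function minimization.

Run the shortest augmenting path algorithm for weighted matroid intersection
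\cite[Chapter~41]{Schrijver} with the $G$-valued weights. It uses the weights
only through the signs of signed sums of polynomially many of them, and the
oracle supplies these signs. Record each sign as positive, negative or zero.
The real weight vectors with the recorded signs form a relatively open cone
$\mathcal C$. By (R), some member of $\mathcal C$ has exactly the same
minimizers as the $G$-valued weights.

Every $w\in\mathcal C$ leads to the same run, so the output $y$ is optimal for
all of them. For any common base $z$, the linear function $w\mapsto wz-wy$ is
non-negative on $\mathcal C$. It is therefore either identically zero or
everywhere positive on $\mathcal C$. Thus all members of $\mathcal C$ have the
same minimizers. The description of $\mathcal C$ has size polynomial in
$|V|+|A|+W$, so linear programming finds a rational member.
\end{proof}

\begin{proof}[Proof of {\rm(D)$\Rightarrow$(A)}]
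Project $Q$ to $F$, and compute the face $Q'$ on which $\sigma\sum_ex(e)$ is
smallest. According to the tie-breaking rule of $\preceq_0$, apply (P4) to
$Q'$, or (P4) to $-Q'$, or Lemma~\ref{minnorm} to $Q'$. By (D) and
\eqref{nearnorm}, this gives an integral box of width $O(n\log2n)$ on $F$ that
contains all $\preceq$-minimal elements. Intersect the original polyhedron
with this box and apply Lemma~\ref{narrow}.
\end{proof}

\section{Orders that admit a bounded algorithm}\label{necessity}

We now prove (B)$\Rightarrow$(C). We show that the optimum grows with a
rational slope along every rational ray of inputs. One particular slope
detects (Dec) and (Inc). In the remaining case $\psi$ scales like a power
function, and rationality forces the exponent to be $1$. Finally, we show that
the deviation from linearity is bounded.

\subsection{Computations with rounding}

A {\bf term} is an expression built from variables and rational constants by
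arithmetic operations and $\lfloor\cdot\rfloor$, with the convention $x/0=0$.
Rounding can be eliminated by restricting the input to an arithmetic
progression \cite{JMW,MST,DM}. We need a two-variable version of this method.

A statement about $(L,N)$ holds {\bf generically} if there are an integer
$d_0\ge1$ and a polynomial $d\in\Z[L]$, positive for $L\ge d_0$, such that the
statement holds whenever $L$ is a positive multiple of $d_0$ and $N$ is a
positive multiple of $d(L)$. Finite conjunctions of such statements hold
generically. So do $L\ge i$ and $N\ge L^i$, for each fixed $i$.

\begin{lemma}\label{terms}
Every term in $L,N$ is generically equal to a rational function $R(L,N)$ with
rational coefficients. Moreover, either $|R|=O(1)$ generically, or
$|R|=\Omega(L)$ generically.
\end{lemma}

\begin{proof}
A non-zero rational function has a leading monomial $\xi L^iN^j$ with
$i,j\in\Z$, where powers of $N$ take precedence over powers of $L$.
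Generically, the ratio of the function to this monomial lies in $[1/2,2]$.
This proves the second assertion. It also shows that the function is
generically non-zero and of constant sign.

We prove the first assertion by induction on the term. Only the rounding of a
rational function $R$ needs attention. Polynomial division, first in $N$ and
then in $L$, gives
\[
R=\sum_{j\ge1}c_j(L)N^j+\sum_{i\ge1}\xi_iL^i+\xi_0+R'.
\]
Here the $c_j$ are rational functions and the $\xi_i$ are rationals. Either
$R'=0$, or its leading monomial has $j<0$ or $j=0>i$. Both sums are
generically integers, since their denominators can be included in $d$ and
$d_0$. Generically, $R'$ has constant sign and $|R'|$ is below any prescribed
positive number. Hence $\lfloor\xi_0+R'\rfloor$ is generically constant.
\end{proof}

\subsection{Flows in the five-edge digraph}

For real $s\ge0$, write $\psi(s):=\psi(\lfloor s\rfloor)$, and extend $\gamma$
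accordingly.

Let $a\in\Z_+^4$ and $k\in\{1,2\}$. Keep $k$ copies of $u_1v_1$ in $D_5$,
giving upper bound $0$ to an unused copy. All lower bounds are $0$, the other
upper bounds equal the total supply, and $F=A$. Choose the supplies and
demands so that the feasible totals on $u_1v_1,u_2v_2,u_1v_2,u_2v_1$ are
\[
ka_1+h,\quad a_2+h,\quad a_3-h,\quad a_4-h,
\]
where $h_-:=-\min(ka_1,a_2)\le h\le h_+:=\min(a_3,a_4)$.

By (F3), an even split between parallel edges is optimal. Hence increasing $h$
by one changes the best objective value by
\[
\Delta(h):=\psi(a_1+h/k)+\psi(a_2+h)-\psi(a_3-h-1)-\psi(a_4-h-1).
\]
Let $H_k(a)$ be the smallest optimal $h$. As $\Delta$ is non-decreasing, the
integers $h_-\le h<h_+$ satisfy
\begin{equation}\label{threshold}
\Delta(h)\ge0\iff h\ge H_k(a).
\end{equation}

With cost $1$ on $u_2v_2$ and cost $0$ elsewhere, the algorithm in (B) returns
$H_k(a)$. For a strict order, even without a cost, it returns $H_k(a)$ or
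$H_k(a)+1$. Its computation tree is finite. This gives the following property,
which is all that we use from (B).
\begin{itemize}
\item[(T)] There are finitely many terms in $a$ such that $H_k(a)$ is always
within distance $1$ of one of them.
\end{itemize}

\begin{lemma}\label{slope}
There is a continuous function $\alpha_k:\R_+^4\to\R$ such that
$H_k(\lfloor Na\rfloor)/N\to\alpha_k(a)$ as the real number $N$ tends to
infinity. For integral $a$, the number $\alpha_k(a)$ is rational and
\[
H_k(\lfloor Na\rfloor)=\alpha_k(a)N+O(1),
\]
with a constant depending on $a$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{lipschitz}
|H_k(a)-H_k(a')|\le2\|a-a'\|_\infty .
\end{equation}
Let $s:=\|a-a'\|_\infty$ and $h:=H_k(a)$, and use primes for the instance
$a'$. We have $h+2s\ge h'_-$. If $h+2s<h'_+$, then $h<h_+$ and
$\Delta'(h+2s)\ge\Delta(h)\ge0$. Thus $H_k(a')\le h+2s$ in any case, and
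\eqref{lipschitz} follows by symmetry.

Fix an integral $a$. By (T) and Lemma~\ref{terms}, along the multiples $N$ of
some integer, $H_k(Na)$ is within $1$ of one of finitely many rational
functions of $N$. Since $H_k(Na)=O(N)$, only functions of the form
$\alpha N+O(1)$, with $\alpha$ rational, occur for large $N$. By
\eqref{lipschitz}, the value changes by $O(1)$ between consecutive multiples.
So $\alpha$ is eventually constant. Finally, \eqref{lipschitz} extends the
estimate to real $N$, and it extends the limit continuously from rational $a$
to all $a$.
\end{proof}

Let $\alpha:=\alpha_1(3,5,4,4)$.

\begin{claim}\label{extreme}
If $\alpha\le-1/2$, then {\rm(Dec)} holds. If $\alpha\ge1/2$, then {\rm(Inc)}
holds.
\end{claim}

\begin{proof}
Take $N=2M$ with $M$ a large integer. Let $C_0$ be a sufficiently large
integer constant, and put $C_1:=2C_0+10$.

If $\alpha\le-1/2$, then $\Delta(-M+C_0)\ge0$, that is,
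\[
\gamma(5M+C_0,\,9M-C_0-1)\le\gamma(9M-C_0-1,\,9M+C_0).
\]
For large $j$, choose $M$ with $j\le9M-C_0-1<j+9$. We obtain
$\gamma(j-3C_1,j)\le\gamma(j,j+C_1)$. Apply this at $j+2C_1$ and at $j+3C_1$,
and add. This gives (Dec) with $C=2C_1$.

If $\alpha\ge1/2$, then $\Delta(M-C_0)<0$, that is,
\[
\gamma(7M+C_0-1,\,11M-C_0)<\gamma(7M-C_0,\,7M+C_0-1).
\]
For large $j$, choose $M$ with $j-7<7M+C_0-1\le j$. We obtain
$\gamma(j,j+3C_1)\le\gamma(j-C_1,j)$. Apply this at $j+C_1$ and at $j+2C_1$,
and add. This gives (Inc) with $C=2C_1$.
\end{proof}

\subsection{The scaling limit}

In this subsection and the next, we assume $|\alpha|<1/2$. Our first aim is to
pass from $G$ to the reals.

Put $x:=3+\alpha$, $z:=4-\alpha$ and $y:=5+\alpha$. Then $x<z<2x$ and
$z<y<2z$. By \eqref{threshold} and Lemma~\ref{slope}, there is a constant
$C_0$ such that, for all large real $N$,
\begin{align*}
\gamma(xN+C_0,zN-C_0)&\le\gamma(zN-C_0,yN+C_0),\\
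\gamma(zN+C_0,yN-C_0)&\le\gamma(xN-C_0,zN+C_0).
\end{align*}
Hence there are $\rho>1$ and an integer $s_0\ge1$ with
\[
\gamma(s/\rho,s)\le\gamma(s,2s),\qquad
\gamma(s,\rho s)\le\gamma(s/2,s)\qquad(s\ge s_0).
\]
Thus, if $s\ge s_0$ and $t\ge2s$, extending either end of $[s,t]$ by the
factor $\rho$ at most doubles $\gamma(s,t)$.

Let $\omega:=\gamma(s_0,2s_0)$. By repeated extension, every $\gamma(s_0,s)$
is bounded by a multiple of $\omega$. So $\omega>0$, by non-degeneracy. In the
same way, $\omega$ is bounded by a multiple of $\gamma(s,2s)$ for each
$s\ge s_0$.

On the subgroup of elements bounded in absolute value by multiples of
$\omega$, the map
\[
\xi\mapsto\sup\{i/j:\ i,j\in\Z,\ j\ge1,\ i\omega\le j\xi\}
\]
is an order-preserving homomorphism to $\R$. For $s\ge s_0$, let $\bar\psi(s)$
be the image of $\gamma(s_0,s)$. Define $\bar\Delta$ like $\Delta$, with
$\bar\psi$ in place of $\psi$. When all four arguments are at least $s_0$,
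\eqref{threshold} gives
\begin{equation}\label{realsign}
\bar\Delta(h)\ge0\ \text{ for }h\ge H_k(a),\qquad
\bar\Delta(h)\le0\ \text{ for }h<H_k(a).
\end{equation}

Put
\[
W(N):=\bar\psi(2N)-\bar\psi(N)>0,\qquad
\Psi_N(t):=\frac{\bar\psi(tN)-\bar\psi(N)}{W(N)}.
\]
The functions $\Psi_N$ are non-decreasing. By the extension property, they are
uniformly bounded on each compact subset of $(0,\infty)$ for large $N$. By
Helly's selection theorem, every sequence $N\to\infty$ has a subsequence along
which they converge pointwise. Let $\Psi$ be any such limit. Note that
$\Psi(1)=0$ and $\Psi(2)=1$.

\begin{lemma}\label{power}
There is a real number $q$ with $\Psi(t)=(t^q-1)/(2^q-1)$, where this means
$\log_2t$ if $q=0$.
\end{lemma}

\begin{proof}
Let $0<x<y$ be arbitrary. We have $\alpha_1(x,y,x,x)\le0$. Choose $z\in[x,y]$
with $\alpha_1(x,y,z,z)=0$ if there is one. Otherwise take $z:=y$, in which
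case $\alpha_1(x,y,z,z)<0$ by continuity. In both cases, for small
$\varepsilon>0$ and all large real $N$,
\begin{align*}
\psi((x+\varepsilon)N)+\psi((y+\varepsilon)N)&\ge2\psi((z-\varepsilon)N),\\
\psi((x-\varepsilon)N)+\psi((y-\varepsilon)N)&\le2\psi((z+\varepsilon)N).
\end{align*}
These follow from \eqref{threshold}, the second being trivial when $z=y$.
Replace $N$ by $\lambda N$ and pass to the limit. We obtain
\begin{equation}\label{midpoint}
\Psi(\lambda x)+\Psi(\lambda y)=2\Psi(\lambda z)
\end{equation}
whenever the three arguments are continuity points of $\Psi$.

The right-continuous version of $\Psi$ therefore satisfies \eqref{midpoint}
for all $\lambda>0$. Its range is closed under midpoints, so it has no jumps.
Consequently $\Psi$ is continuous, and \eqref{midpoint} holds for all
$\lambda>0$.

Now take $x\le1$ and $y\ge2$, so that $\Psi(x)<\Psi(y)$. Repeated use of
\eqref{midpoint} gives, for each dyadic $\theta\in[0,1]$, a point
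$t_\theta\in[x,y]$ with
\[
\Psi(\lambda t_\theta)=(1-\theta)\Psi(\lambda x)+\theta\Psi(\lambda y)
\qquad\text{for all }\lambda>0 .
\]
Sandwich an arbitrary $t\in[x,y]$ between such points. By monotonicity,
$\Psi(\lambda t)$ is an affine function of $\Psi(t)$ on $[x,y]$, for each
fixed $\lambda$. The values at $t=1,2$ determine this affine function. So, for
all $\lambda,t>0$,
\[
\Psi(\lambda t)=\Psi(\lambda)+\Lambda(\lambda)\Psi(t),\qquad
\Lambda(\lambda):=\Psi(2\lambda)-\Psi(\lambda).
\]

The rest is the argument of \cite[Theorem~84]{HLP}. The case $\lambda=2$ gives
$\Lambda=1+(\Lambda(2)-1)\Psi$. If $\Lambda(2)=1$, then
$\Psi(\lambda t)=\Psi(\lambda)+\Psi(t)$, so $\Psi=\log_2$. Otherwise $\Lambda$
is continuous and multiplicative with $\Lambda(1)=1$, so $\Lambda(t)=t^q$ for
some $q\ne0$.
\end{proof}

Since $\Psi$ is continuous and the $\Psi_N$ are monotone, the convergence is
locally uniform. Moreover, $\Psi$ is strictly increasing. Divide $\bar\Delta$
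by $W(N)$ and use \eqref{realsign}. It follows that any solution $h$ of
\begin{equation}\label{limit}
\Psi(a_1+h/k)+\Psi(a_2+h)=\Psi(a_3-h)+\Psi(a_4-h)
\end{equation}
with all four arguments positive equals $\alpha_k(a)$.

\begin{lemma}\label{exponent}
The exponent $q$ equals $1$.
\end{lemma}

\begin{proof}
We first show that $q$ is an integer. For $k=1$ and $a=(1,L,2,L)$, equation
\eqref{limit} reads
\[
\Psi(L+h)-\Psi(L-h)=\Psi(2-h)-\Psi(1+h).
\]
It has a solution $h_L\in(0,1/2)$. By the mean value theorem,
\begin{equation}\label{order}
\frac{h_L}{1-2h_L}=\Theta(L^{1-q})\qquad(L\to\infty).
\end{equation}

Apply (T) and Lemma~\ref{terms} to the input $(N,LN,2N,LN)$. For each positive
multiple $L$ of $d_0$, we get $h_L=\lim_{N\to\infty}R(L,N)/N$, where $R$ is
one of finitely many rational functions. Some $R$ occurs for infinitely many
$L$. For these $L$, apart from finitely many, the limit is the quotient of the
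leading coefficients in $N$ of the numerator and the denominator of $R$. So
the left-hand side of \eqref{order} agrees with a rational function of $L$
infinitely often. This forces $q\in\Z$.

Next take $k=2$ and $a=(1,2,1,1)$. Put $\mu:=((1+2^q)/2)^{1/q}$, or
$\mu:=\sqrt2$ if $q=0$. Equation \eqref{limit} becomes $1-h=\mu(1+h/2)$, which
has a solution in $(-1,0)$. This solution is rational by Lemma~\ref{slope}, so
$\mu$ is rational. This excludes $q=0$. It also excludes $|q|\ge2$, since the
exponent of $2$ in $(1+2^q)/2$ is then $-1$ or $q-1$, and neither is divisible
by $q$.

Finally, suppose $q=-1$, and take $k=1$ and $a=(1,3,2,2)$. Equation
\eqref{limit} becomes
\[
\frac1{1+h}+\frac1{3+h}=\frac2{2-h}.
\]
Its solution $h=(\sqrt6-2)/2$ is irrational, contradicting Lemma~\ref{slope}.
\end{proof}

The limit $\Psi$ was arbitrary, so $\Psi_N(t)\to t-1$ locally uniformly. By
\eqref{limit} and continuity, $\alpha_1(a)=0$ whenever $a_1+a_2=a_3+a_4$. For
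each integral $a\ge0$ with this property, we therefore have
\begin{equation}\label{balanced}
H_1(\lfloor Na\rfloor)=O(1).
\end{equation}

\subsection{Bounding the deviation from linearity}

The estimates \eqref{balanced} alone do not imply (Sq): they also hold for
$\psi(j)=j+\log(j+1)$. We use them to show that a deviation from linearity can
only build up slowly. Lemma~\ref{terms} then rules out a slow build-up.

Apply \eqref{balanced} and \eqref{realsign} to $(1,3,2,2)$ and $(1,4,2,3)$.
For some $C_0$ and all large real $N$,
\begin{align*}
\bar\psi(N-C_0)+\bar\psi(3N-C_0)&\le2\bar\psi(2N+C_0),\\
\bar\psi(N-C_0)+\bar\psi(4N-C_0)&\le\bar\psi(2N+C_0)+\bar\psi(3N+C_0).
\end{align*}
The reverse inequalities hold with $-C_0$ in place of $C_0$. Add the first
inequality, taken at $N+C_0$, to the second, and treat the reverse
inequalities symmetrically. With $C_1:=7C_0$ and a sufficiently large
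$s_1\ge2s_0+2C_1$, monotonicity gives
\begin{equation}\label{mean}
2\bar\psi(s/2-C_1)+\bar\psi(2s-C_1)\le3\bar\psi(s)\le
2\bar\psi(s/2+C_1)+\bar\psi(2s+C_1)\qquad(s\ge s_1).
\end{equation}

\begin{claim}
There is a $\kappa>0$ such that $r(s):=\bar\psi(s)-\kappa s$ is $o(s)$ and is
bounded above.
\end{claim}

\begin{proof}
Put $J(N):=\int_1^2\bar\psi(tN)\,dt$ and $S(N):=J(2N)-J(N)$. The convergence
of $\Psi_N$ gives $S(N)/W(N)\to3/2$.

Substitute $s=tN$ in \eqref{mean} and integrate over $1\le t\le2$. A shift of
the argument by $C_1$ changes each integral by $O(W(N)/N)$. Hence
\[
S(N)=2S(N/2)\,(1+O(1/N)).
\]
It follows that $S(2^i)/2^i$ has a finite positive limit. So $W(2^i)/2^i$
tends to some $\kappa>0$. Summing over $i$, and using the uniform convergence
of $\Psi_N$ on $[1,2]$, we get $r(s)=o(s)$.

Next apply \eqref{balanced} to $(0,2,1,1)$. For a sufficiently large constant
$h$ and all large integers $N$, we have
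$\bar\psi(h)+\bar\psi(2N+h)\ge2\bar\psi(N-h-1)$. Thus there is a constant
$C_2$ with
\[
r(2j+3h+2)-C_2\ge2(r(j)-C_2)
\]
for all large integers $j$. If $r(j)>C_2$ for such a $j$, iteration would
contradict $r(s)=o(s)$. Since $r(s)\le r(\lfloor s\rfloor)$, the function $r$
is bounded above.
\end{proof}

\begin{claim}\label{slow}
For $s_0\le s\le t$ and $X\ge s_0$,
\begin{align}
r(t)&\ge r(s)-O(\log(t-s+2)),\label{descent}\\
\inf_{[s_0,2X]}r&\ge\inf_{[s_0,X]}r-O(1).\label{depth}
\end{align}
\end{claim}

\begin{proof}
As $\bar\psi$ is non-decreasing, $r(s)-r(t)\le\kappa(t-s)$ for $s\le t$. For
$\ell>0$, define
\[
U(X,\ell):=\sup\{r(s)-r(t):\ s_0\le s\le t\le X,\ t-s\le\ell\}.
\]

Consider a pair $(s,t)$ in the definition of $U(2X,2\ell)$. If
$t-s\le s_1+4C_1$, then $r(s)-r(t)=O(1)$. Otherwise we may replace $s$ by
$\max(s,s_1)$ at a loss of $O(1)$, and we still have $t-s\ge4C_1$. Then
\eqref{mean} gives
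\begin{align*}
3(r(s)-r(t))\le{}&2\big(r(s/2+C_1)-r(t/2-C_1)\big)\\
&+\big(r(2s+C_1)-r(2t-C_1)\big)+6\kappa C_1 .
\end{align*}
Hence, for a constant $C_3$ independent of $X$ and $\ell$,
\[
3U(2X,2\ell)\le2U(X,\ell)+U(4X,4\ell)+C_3 .
\]

With $U_i:=U(2^iX,2^i\ell)$, this says that
\[
U_{i+2}-U_{i+1}-C_3\ge2(U_{i+1}-U_i-C_3).
\]
But $U_i=o(2^i)$, because $r(s)=o(s)$. Therefore
\[
U(2X,2\ell)\le U(X,\ell)+C_3 .
\]
Iterating gives $U(2^it,2^i)\le\kappa+iC_3$, which implies \eqref{descent}.
Since $r$ is bounded above, $U(X,X)=-\inf_{[s_0,X]}r+O(1)$. The case $\ell=X$
therefore gives \eqref{depth}.
\end{proof}

\begin{lemma}\label{bounded}
The function $r$ is bounded.
\end{lemma}

\begin{proof}
Consider the inputs
\[
a=(L,\ L+2N,\ L+N,\ L+N).
\]
Apply Lemma~\ref{terms} to all the terms in (T). We obtain $d_0$ and a
polynomial $d$ such that, on each of the corresponding pairs $(L,N)$, the
value $|H_1(a)|$ is either at most a fixed constant or at least a fixed
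positive multiple of $L$. We may assume $d(L)\ge L$. Supposing that $r$ is
unbounded below, we shall find such pairs with $L$ arbitrarily large and
$|H_1(a)|=\Theta(\sqrt L)$.

Let $L$ be a large multiple of $d_0$, and write $d=d(L)$. Note that
$\log d=O(\log L)$. By \eqref{descent}, $r$ is unbounded below on the
multiples of $d$. Let $t$ be the first positive multiple of $d$ with
$r(t)\le-\sqrt L$. By \eqref{descent} with $s=s_0$, we have $t>2d$. Put
$N:=t-2d$.

Compare any point of $[s_0,t]$ with the preceding multiple of $d$, or with
$s_0$. By \eqref{descent} and the choice of $t$, we have
$r\ge-\sqrt L-O(\log L)$ on $[s_0,t]$. By \eqref{depth}, the same estimate
holds on $[s_0,2t]$. On $[t-2d,t]$, \eqref{descent} also gives
$r\le-\sqrt L+O(\log L)$.

Consequently, for integers $|h|\le L/2$,
\begin{gather*}
r(L+h)=O(\log L),\qquad r(L+N-h-1)=-\sqrt L+O(\log L),\\
-\sqrt L-O(\log L)\le r(L+2N+h)\le O(1).
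\end{gather*}
Substituting these estimates in $\bar\Delta$ yields
\[
\sqrt L-O(\log L)\ \le\ \bar\Delta(h)-4\kappa h\ \le\ 2\sqrt L+O(\log L).
\]
For large $L$, the function $\bar\Delta$ is thus negative at
$\lfloor-\sqrt L/\kappa\rfloor$ and positive at
$\lceil-\sqrt L/(8\kappa)\rceil$. By \eqref{realsign}, $H_1(a)$ lies between
these two numbers. This is the required contradiction.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
A strongly polynomial algorithm takes a bounded number of steps on $D_5$, and
each query about $\preceq$ is a yes/no question. So (A) implies (B).

Assume (B). If $|\alpha|\ge1/2$, then Claim~\ref{extreme} gives (C). Otherwise
Lemma~\ref{bounded} gives $\bar\psi(s)=\kappa s+O(1)$. For a sufficiently
large integer $C$, all $i,j\ge s_0$ and all $s\ge0$, we then have
\[
\bar\psi(i+s)-\bar\psi(i)<\bar\psi(j+s+C)-\bar\psi(j).
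\]
A strict inequality between the images implies the same inequality in $G$. So
(Sq) holds, and (B) implies (C).

The implications (C)$\Rightarrow$(D)$\Rightarrow$(A) were proved in
Sections~\ref{comparison} and~\ref{algorithm}. For strict orders, (T) was
obtained without a cost function, which proves the last assertion.
\end{proof}

\begin{remark}\rm
No two standard orders are at bounded distance in the sense of (D), so all
nine are needed. The value of $\alpha$ is $-1/2$, $1/2$ and $0$ for the
dec-min, inc-max and square-sum rules, regardless of $\sigma$. To recover
$\sigma$, send $N$ units through a single edge in parallel with a two-edge
path. The path carries nothing if $\sigma=1$, everything if $\sigma=-1$, and
$N/2+O(1)$ or $N/3+O(1)$ units if $\sigma=0$. $\bullet$
\end{remark}

\section{The remaining separable orders}\label{remaining}

\begin{proof}[Proof of Theorem~\ref{ALL}]
Degenerate fairness orders satisfy the growth conditions trivially. In view of
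Theorem~\ref{MAIN}, it remains to give an algorithm for them, and to exclude
the orders that violate (F3).

Let $\psi$ be non-decreasing and constant from $j_0$ on. By (R) and
Lemma~\ref{steps}, an integral element of the projection of $Q$ to $F$ is
$\preceq$-minimal exactly if no full step improves it. Query the signs of all
signed sums of at most $n+1$ values from $\psi(0),\dots,\psi(j_0)$, with
repetitions allowed. There are polynomially many such sums, as $j_0$ is fixed.
By (R) and linear programming, we can find rational slopes with the same
signs. They define a convex function with at most $j_0+1$ pieces and the same
integral minimizers. Now apply (P3) twice.

Suppose instead that (F3) fails. Then $\psi(j-1)>\psi(j)$ for some $j\ge1$, so
$(j-1,j+1)$ is strictly better than $(j,j)$. We use the construction behind
the oracle lower bound for matroid parity \cite{Lovasz,JK}. On a set $E$ of
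size $2m\ge4$, fix a subset $X_0$ of size $m$, and put
\[
b(X):=\begin{cases}
2m-1&\text{if }|X|=m\text{ and }X\ne X_0,\\
\min(2|X|,2m)&\text{otherwise.}
\end{cases}
\]
The increments of $b$ do not increase with $|X|$, so $b$ is submodular. Its
integral bases lie in $\{0,1,2\}^E$ and have equally many $0$'s and $2$'s. The
only one without a component $1$ is $2\chi_{X_0}$.

Translate the base-polyhedron by $(j-1){\bf1}$, and regard it as a base-flow
polyhedron on a star with edge set $E$. Its unique $\preceq$-minimal element
is the translate of $2\chi_{X_0}$. Each value query tests at most one
candidate for $X_0$. So at least $\binom{2m}{m}-1$ queries are needed in the
worst case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{real}]
Degenerate orders satisfy (Dec). By Theorem~\ref{ALL}, it suffices to show
that, for a real non-decreasing $\psi$ that is not eventually constant, (Sq)
is equivalent to $\psi(j)=\kappa j+O(1)$ with $\kappa>0$.

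The latter condition clearly implies (Sq). Conversely, (Sq) with $s=1$ shows
that the increments of $\psi$ are bounded. By \eqref{additive}, we then have
$T(s+t)=T(s)+T(t)+O(1)$. Fekete's subadditivity lemma, applied to $\pm T$ plus
a constant, gives $T(s)=\kappa s+O(1)$. Finally, $T$ is unbounded by
\eqref{additive} and $T(1)>0$, so $\kappa>0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CLM} B. Cui, H. Li and X. Miao, Extending Tardos's theorem to
separable convex quadratic programming, arXiv:2610.07465 (2026).

\bibitem{DG} R. Deschamps and L. Gevers, Leximin and utilitarian rules: a
joint characterization, J. Economic Theory 17 (1978).

\bibitem{DM} L. van den Dries and Y. N. Moschovakis, Arithmetic complexity,
ACM Trans. Computational Logic 10 (2009).

\bibitem{EG} J. Edmonds and R. Giles, A min-max relation for submodular
functions on graphs, Annals of Discrete Mathematics 1 (1977).

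\bibitem{Frank} A. Frank, Connections in Combinatorial Optimization, Oxford
University Press, 2011.

\bibitem{FM-M} A. Frank and K. Murota, Decreasing minimization on M-convex
sets: background and structures, Mathematical Programming 195 (2022).

\bibitem{FM} A. Frank and K. Murota, Fair integral submodular flows,
arXiv:2012.07325.

\bibitem{FT} A. Frank and \'E. Tardos, An application of simultaneous
Diophantine approximation in combinatorial optimization, Combinatorica 7
(1987).

\bibitem{FRZ} S. Fujishige, H. R\"ock and U. Zimmermann, A strongly polynomial
algorithm for minimum cost submodular flow problems, Mathematics of Operations
Research 14 (1989).

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, Geometric
Algorithms and Combinatorial Optimization, Springer, 1988.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, Inequalities, 2nd
ed., Cambridge University Press, 1952.

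\bibitem{Hochbaum} D. S. Hochbaum, Lower and upper bounds for the allocation
problem and other nonlinear optimization problems, Mathematics of Operations
Research 19 (1994).

\bibitem{HS} D. S. Hochbaum and J. G. Shanthikumar, Convex separable
optimization is not much harder than linear optimization, J. ACM 37 (1990).

\bibitem{JK} P. M. Jensen and B. Korte, Complexity of matroid property
algorithms, SIAM J. Computing 11 (1982).

\bibitem{JMW} B. Just, F. Meyer auf der Heide and A. Wigderson, On
computations with integer division, RAIRO Informatique Th\'eorique et
Applications 23 (1989).

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, Jr. and L. Lov\'asz, Factoring
polynomials with rational coefficients, Mathematische Annalen 261 (1982).

\bibitem{Lovasz} L. Lov\'asz, The matroid matching problem, in: Algebraic
Methods in Graph Theory, North-Holland, 1981.

\bibitem{MST} Y. Mansour, B. Schieber and P. Tiwari, Lower bounds for
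computations with the floor operation, SIAM J. Computing 20 (1991).

\bibitem{Moulin} H. Moulin, Axioms of Cooperative Decision Making, Cambridge
University Press, 1988.

\bibitem{MT} K. Murota and A. Tamura, Proximity theorems of discrete convex
functions, Mathematical Programming 99 (2004).

\bibitem{Renegar} J. Renegar, On the worst-case arithmetic complexity of
approximating zeros of polynomials, J. Complexity 3 (1987).

\bibitem{Schrijver} A. Schrijver, Combinatorial Optimization: Polyhedra and
Efficiency, Springer, 2003.

\bibitem{Vegh} L. A. V\'egh, A strongly polynomial algorithm for a class of
minimum-cost flow problems with separable convex objectives, SIAM J. Computing
45 (2016).

\end{thebibliography}
\end{document}
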